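\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\QE}{\mathcal{QE}_{L_r}}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\diag}{\operatorname{diag}}

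\title{Exponentially accurate one-bit quantization of low-bandwidth data\\ on randomly weighted graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data on a graph with $N$ vertices can be stored with $B$ bits per vertex so that its $r$ lowest frequencies are nearly preserved. For bandlimited data, Maly and Veselovska obtained the relative error $O(2^{-B}\mu r/\sqrt N)$, where $\mu$ is the incoherence. We first lower this, at the same computational cost, to $O(2^{-B}\mu^2r^{3/2}/N)$, which is sharp over the class of all graphs. Our main result concerns graphs of bounded degree whose edge weights are perturbed at random by a relative amount $\sigma$. With high probability, every signal bounded away from full scale then has a quantization with error at most $2^{-cBN/r_*}$, provided that $B\le\log_2N$ and that an effective bandwidth $r_*\ge r$ is at most $c\sigma\sqrt{N/\log N}$. On rings, grids and planar meshes with comparable weights and a suitable isoperimetric inequality, $r_*$ is of order $r$ and the exponent is optimal up to a constant factor, also for $B=1$. The main result proves existence and does not come with a polynomial-time algorithm.
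\end{abstract}

\section{Introduction}

Measurements on sensor networks, road maps and surface meshes tend to vary slowly along edges. Their information is then carried by the first few eigenvectors of the graph Laplacian. A quantizer can exploit this by placing its error in the remaining frequencies, where a low-pass filter removes it. We ask how accurate such noise shaping can be when every vertex stores only a few bits.

On the real line the answer is known up to the constant in the exponent. Daubechies and DeVore \cite{DD} constructed stable one-bit $\Sigma\Delta$ schemes of every order. G\"unt\"urk \cite{Gun} and Deift, G\"unt\"urk and Krahmer \cite{DGK} reached an error that is exponentially small in the oversampling rate. Closed domains behave differently. Graf, Krahmer and Krause-Solberg \cite{GKK} showed that $N$ equispaced one-bit samples on the circle leave a worst-case uniform error of order at least $1/N$, and obtained second-order accuracy after a constant shift of the signal. Krahmer and Lupoli \cite{KL} recently gave first- and second-order schemes on the two-dimensional torus.

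For general graphs, Krahmer et al.\ \cite{K23,K26} proposed iterative schemes whose guarantee uses about $\log\log N$ bits per vertex. The work closest to ours is that of Maly and Veselovska \cite{MV}. Their single-shot noise shaping (SSNS) builds on a preprocessing step of Maly and Saab \cite{MS} and works at every bit-level $B$. For $r$-bandlimited data its relative error is at most
\begin{equation}\label{eq:MV}
C\,2^{-B}\,\mu(X_r)\,\frac r{\sqrt N},
\end{equation}
where $\mu(X_r)$ is the incoherence of the first $r$ eigenvectors \cite[Theorem 3.1]{MV}. Counting codewords only rules out errors below about $2^{-BN/r}$, which leaves a very large gap.

Errors close to the counting bound are known for signed sums of \emph{independent} random vectors. See Karmarkar et al.\ \cite{KKLO} and Lueker \cite{Lue} for dimension one, and Costello \cite{Cos} and Turner, Meka and Rigollet \cite{TMR} for higher dimensions. Borst, Dadush and Mikulincer \cite{BDM} treat the approximation of general targets. These results do not apply to the rows of an eigenvector matrix. On a sparse graph its $rN$ entries are functions of the same $O(N)$ edge weights.

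\subsection{Contribution}

We improve \eqref{eq:MV} in two ways.

\emph{All graphs.} Under the hypotheses of \cite{MV} and at the same cost, a modification of SSNS gains the factor $\mu(X_r)\sqrt{r/N}\le1$. The resulting bound is attained, up to a factor $\sqrt{1-2/r}$, on an explicit family of graphs (Theorem \ref{thm:all}). This step uses only classical rounding arguments. It shows that further progress needs more information than $N$, $r$ and $\mu(X_r)$.

\emph{Typical weights.} Our main result, Theorem \ref{thm:main}, is a smoothed analysis in the sense of Spielman and Teng \cite{ST}. Take any weighted graph of bounded degree and perturb its weights independently by a relative amount $\sigma$. With high probability, all signals with $\|f\|_\infty\le1-\eta$ on the perturbed graph can be quantized with error $2^{-cBN/r_*}$. This holds for $B\le\log_2N$ and for effective bandwidths $r_*\le c\sigma\sqrt{N/\log N}$. The alphabet, the Laplacian and the filter are those of \cite{MV}. On the mesh-like graphs of Corollary \ref{cor:mesh} one has $r_*\simeq r$, so that in this range the best worst-case error is $2^{-\Theta(BN/r)}$. We do not know how to reach this accuracy in polynomial time.

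The proof follows the Fourier-analytic approach to existence of Kuperberg, Lovett and Peled \cite{KLP}, which was brought to discrepancy theory in \cite{HR,FS,BDM}. As in the work of Rudelson and Vershynin \cite{RV}, the task is to exclude nearly integer vectors from a subspace. The new part is to do so for a Laplacian eigenspace, up to exponentially large norms. We use that a change of weights acts on low frequencies, to leading order, by rescaling each vertex with the square root of its degree.

\medskip
\noindent\textbf{Roadmap.} Section \ref{sec:prelim} fixes the graph model. Section \ref{sec:main} states and proves the results and compares them with earlier bounds. Section \ref{sec:disc} discusses limitations. Two auxiliary lemmas and the corollary are proved in Appendix \ref{app}.

\subsection{Notation}

We write $\be_i$ for the standard unit vectors and $\one$ for the all-ones vector. For a matrix $M$, the symbols $\|M\|$, $\|M\|_F$ and $\sv_j(M)$ denote the operator norm, the Frobenius norm and the $j$th largest singular value. The Euclidean distance from $g\in\R^N$ to $\Z^N$ is $\psi(g)$. Subspaces of $\R^N$ carry the induced Euclidean norm and Lebesgue measure. We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ if also $b\lesssim a$. Exponents written as $O(1)$ are absolute constants.

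\section{Preliminaries on weighted graphs}\label{sec:prelim}

Let $\cG$ be an undirected graph on $N\ge2$ vertices without isolated vertices. It has edge set $\cE$, positive weights $W_e$, weighted adjacency matrix $W$, weighted degrees $d_i=\sum_jW_{ij}$ and degree matrix $D=\diag(d_i)$. The normalized Laplacian $\cL=D^{-1/2}(D-W)D^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2$ and orthonormal eigenvectors $x_1,\dots,x_N$. Put $X_r=[x_1,\dots,x_r]$. The brick-wall filter is $L_r=X_rX_r^T$, and vectors in its range are called $r$-bandlimited. As in \cite{MV}, the incoherence is given by
\[
\mu(X_r)^2=\frac Nr\max_i\|L_r\be_i\|_2^2\in[1,N/r].
\]
By the Cauchy--Schwarz inequality, an $r$-bandlimited $g$ satisfies
\begin{equation}\label{eq:flat}
\|g\|_\infty\le\mu(X_r)\sqrt{r/N}\,\|g\|_2 .
\end{equation}

\begin{definition}\label{def:model}
Let $\cG^\circ$ be a graph without loops, with arbitrary positive weights $W_e^\circ$, in which every vertex has between $1$ and $\Delta$ neighbors. For $\sigma\in(0,1]$, its \emph{$\sigma$-perturbation} $\cG$ has the weights $W_e=W_e^\circ\exp(\xi_e)$, where the $\xi_e$ are independent and uniform on $[0,\sigma]$. The \emph{effective bandwidth} of $\cG$ at $r$ is
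\[
r_*=\mu(X_{r_+})^2\,r_+,\qquad\text{where}\quad r_+=\#\bigl\{j:\lambda_j\le C_\Delta\max(\lambda_r,N^{-2})\bigr\}.
\]
Here $C_\Delta=6\kappa^{-4}$ and $\kappa=10^{-5}\Delta^{-3/2}$.
\end{definition}

Thus $r_*\ge r$. The two are comparable if widening the pass band by a constant factor multiplies the number of frequencies by at most a constant and keeps the incoherence bounded.

\section{Quantizing data on weighted graphs}\label{sec:main}

Put $K=2^B-1$ and $\delta=2/K$. We use the $B$-bit alphabet and the error measure of \cite{MV},
\[
\cA_B=\{-1,-1+\delta,\dots,1\},\qquad \QE(f,q)=\|L_r(f-q)\|_2=\|X_r^T(f-q)\|_2 .
\]
All elements of $\cA_B$ are odd multiples of $\delta/2$, and $\cA_1=\{-1,1\}$.

\subsection{The sharp bound over all graphs}

Given $z_0\in[-\gamma,\gamma]^N$, the preprocessing of \cite{MS} finds $z\in[-\gamma,\gamma]^N$ with $X_r^Tz=X_r^Tz_0$ and with at most $r$ entries different from $\pm\gamma$. As long as more than $r$ entries are unsaturated, it moves along a kernel vector of $X_r^T$ supported on these entries until one of them saturates. An implementation due to Meyer takes $O(r^2N)$ operations \cite[Appendix A.1]{MV}. We apply this step inside one quantization cell and then round greedily.

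\medskip
\noindent\textbf{Algorithm 1.} The input is $X_r$, $B$ and $f\in[-1,1]^N$.
\begin{enumerate}
\item Choose $a\in\R^N$ with $a_i\pm\delta/2\in\cA_B$ and $|f_i-a_i|\le\delta/2$ for all $i$.
\item Preprocess $z_0=f-a$ with $\gamma=\delta/2$ to obtain $z$.
\item Visit the unsaturated entries of $z$ in turn. Replace each by the value in $\{\pm\delta/2\}$ that makes $\|X_r^T(z-z_0)\|_2$ smaller. Return $q=a+z$.
\end{enumerate}

\begin{theorem}\label{thm:all}
For every graph and every $f\in[-1,1]^N$, Algorithm 1 returns $q\in\cA_B^N$ with $\QE(f,q)\le\mu(X_r)\,r/(K\sqrt N)$. If $f$ is $r$-bandlimited and $\|f\|_\infty=1$, then
\begin{equation}\label{eq:all}
\frac{\QE(f,q)}{\|f\|_2}\le\frac{\mu(X_r)^2}{2^B-1}\cdot\frac{r^{3/2}}N .
\end{equation}
Conversely, let $r\ge3$, let $m\ge3$ be odd, and let $N\ge rm$. There are a graph with $\mu(X_r)^2=N/(rm)$ and an $r$-bandlimited $f$ with $\|f\|_\infty=1$ for which every $q\in\cA_B^N$ has relative error at least $\sqrt{1-2/r}$ times the right-hand side of \eqref{eq:all}.
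\end{theorem}

The upper bound is the classical argument for balancing vectors in the Euclidean norm; see the survey \cite{Bar}.

\begin{proof}
In step 3, a random choice from $\{\pm\delta/2\}$ with mean $z_i$ would increase $\|X_r^T(z-z_0)\|_2^2$ by $(\delta^2/4-z_i^2)\|X_r^T\be_i\|_2^2$ in expectation. The better choice therefore increases it by at most $\mu(X_r)^2r/(K^2N)$. The quantity starts at zero and there are at most $r$ steps. This gives the first bound, and \eqref{eq:flat} gives \eqref{eq:all}.

For the converse, take the disjoint union of $r-1$ unweighted cliques of size $m$ and one of size $N-(r-1)m$. The filter $L_r$ averages over each clique, so $\mu(X_r)^2=N/(rm)$. Let $f$ be the indicator of the first clique. On each of the next $r-2$ cliques, the entries of $q$ sum to an odd multiple of $\delta/2$. Hence $\QE(f,q)^2\ge(r-2)/(K^2m)$, and the relative error is at least $\sqrt{r-2}/(Km)$. The right-hand side of \eqref{eq:all} equals $\sqrt r/(Km)$.
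\end{proof}

\subsection{Exponential accuracy for perturbed weights}

The example above has integer vectors in its pass band. Random weights remove this obstruction.

\begin{theorem}\label{thm:main}
For $\Delta\ge1$ and $\eta\in(0,1)$ there is $c=c(\Delta,\eta)>0$ with the following property. Let $\cG$ be a $\sigma$-perturbation as in Definition \ref{def:model}. With probability at least $1-1/N$, simultaneously for all $B$ and $r$ with
\[
1\le B\le\log_2N\qquad\text{and}\qquad r_*\le c\,\sigma\sqrt{N/\log N},
\]
every $f\in\R^N$ with $\|f\|_\infty\le1-\eta$ has a quantization $q\in\cA_B^N$ with
\[
\QE(f,q)\le2^{-cBN/r_*}.
\]
Both $L_r$ and $r_*$ refer to the perturbed graph $\cG$.
\end{theorem}

\begin{corollary}\label{cor:mesh}
Let $A,\nu\ge1$. Suppose in addition that the weights of $\cG^\circ$ lie in $[1,A]$, that every vertex set $U$ with $1\le|U|\le N/2$ is left by at least $|U|^{1-1/\nu}/A$ edges, and that the eigenvalues of $\cG^\circ$ satisfy $\lambda_j^\circ\le A(j/N)^{2/\nu}$ for all $j$. Then there is $c=c(\Delta,\eta,A,\nu)>0$ such that, with probability at least $1-1/N$, for all $B\le\log_2N$ and $r\le c\sigma\sqrt{N/\log N}$,
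\[
(1-\eta)\,2^{-BN/r}\le\sup_f\min_{q\in\cA_B^N}\QE(f,q)\le2^{-cBN/r}.
\]
The supremum runs over the $r$-bandlimited $f$ with $\|f\|_\infty\le1-\eta$.
\end{corollary}

The corollary covers rings ($\nu=1$) and cubical grids of any fixed dimension $\nu$. It also covers all planar graphs of bounded degree that satisfy the conditions on weights and edge boundaries with $\nu=2$. For these the bound $\lambda_j^\circ\lesssim j/N$ is a theorem of Kelner, Lee, Price and Teng \cite{KLPT}.

\begin{remark}
The perturbation may be very small. In Corollary \ref{cor:mesh}, a large constant times $r\sqrt{\log N/N}$ suffices for $\sigma$. It cannot be omitted. On an unweighted ring with $N$ odd, the constant eigenvector forces $\QE(0,q)\ge1/(K\sqrt N)$ for every $q$. This is the obstruction found in \cite{GKK}.
\end{remark}

\begin{remark}\label{rem:scale}
Data normalized to $\|f\|_\infty=1$ are handled by stretching the alphabet by the factor $1/(1-\eta)$. Since $\|f\|_2\ge1$, the relative error is then at most $2^{-cBN/r_*}/(1-\eta)$.
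\end{remark}

\begin{remark}\label{rem:dp}
For $B\le\log_2N$ and $\varepsilon\in(0,1)$, a quantization within $\varepsilon$ of the optimal error can be found in $(N/\varepsilon)^{O(r)}$ operations. Round the entries of $X_r$ to multiples of $\varepsilon/N^3$. This changes every error by at most $\varepsilon/2$. The partial sums of the rounded rows with coefficients in $\cA_B$ take $(N/\varepsilon)^{O(r)}$ values, so dynamic programming solves the rounded problem exactly.
\end{remark}

We now prepare the proof of Theorem \ref{thm:main}. For $\xi\in\R^\cE$, let $D(\xi)$ and $\cL(\xi)$ belong to the weights $W_e^\circ\exp(\xi_e)$. Let $V_\Lambda(\xi)$ be the span of the eigenvectors of $\cL(\xi)$ with eigenvalue at most $\Lambda$, and let $P_\Lambda(\xi)$ be the orthogonal projection onto it.

Fix deterministic parameters $B\le\log_2N$, $\lambda\in[N^{-2},4]$ and $\ell\in\{1,\dots,N\}$. Put
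\[
s=N/\ell,\qquad\Lambda_1=\kappa^{-2}\lambda,\qquad\Lambda_2=3\kappa^{-4}\lambda,
\]
and assume that
\begin{equation}\label{eq:size}
\sigma^2s\ge C_0\,\ell\log N .
\end{equation}
The constant $C_0=C_0(\Delta,\eta)$ is large and is chosen after the constants $c_1$ and $C_1$ below. In particular, \eqref{eq:size} makes $N$ and $s$ as large as we need and gives $\sigma\ge N^{-1/2}$. Note also that $K\le N$. Define
\[
\cI=\bigl\{\xi\in[0,\sigma]^\cE:\ \|P_{\Lambda_2}(\xi)\be_i\|_2^2\le1/s\text{ for all }i\bigr\}.
\]
For $\xi\in\cI$, the space $V_{\Lambda_2}(\xi)$ has dimension at most $\ell$, and its elements satisfy $\|g\|_\infty\le\|g\|_2/\sqrt s$.

The first lemma says that an exponentially large ball of low-frequency vectors contains few nearly integer vectors.

\begin{lemma}\label{lem:few}
There are $c_1=c_1(\Delta,\eta)\in(0,1]$ and an absolute constant $C_1$ with the following property. Put $R=2^{c_1Bs}$. Let $\cJ$ be the set of $\xi\in\cI$ such that every $1/N$-separated set $\cN\subset\{h\in V_{\Lambda_1}(\xi):\|h\|_2\le R\}$ satisfies
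\begin{equation}\label{eq:few}
\sum_{h\in\cN}\exp\bigl(-\tfrac12\eta K\psi(h)^2\bigr)\le N^{C_1\ell}.
\end{equation}
Then $\Prob(\xi\in\cI\setminus\cJ)\le N^{-4}$.
\end{lemma}

The second says that, in a narrower band and away from the origin, there are none.

\begin{lemma}\label{lem:none}
Put $T=(C_1+5)\eta^{-1}\ell\log N$. The probability that $\xi\in\cJ$ and that some $g\in V_\lambda(\xi)$ satisfies $\sqrt s/6\le\|g\|_2\le R/4$ and $K\psi(g)^2\le T$ is at most $N^{-4}$.
\end{lemma}

We also use the following standard form of the variance inequality of Brascamp and Lieb.

\begin{theorem}[\cite{BL}]\label{thm:BL}
Consider a probability density proportional to $\exp(-U)$ on a convex body in a Euclidean space, where $U$ is smooth and $\nabla^2U\succeq\tau^{-1}I$. Then $\operatorname{Var}F\le\tau\,\E\|\nabla F\|_2^2$ for every smooth function $F$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
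\emph{Step 1: the good event.} Apply both lemmas to all admissible triples $(B,\lambda,\ell)$ in which $N^2\lambda$ is a power of two. There are at most $N^2$ triples, so with probability at least $1-1/N$ none of the exceptional events occurs. Fix such a $\xi$. The rest of the argument holds for all $B$, $r$ and $f$ as in the theorem.

Let $\lambda$ be the smallest number $2^jN^{-2}$, $j\ge0$, with $\lambda\ge\lambda_r$, and let $\ell=\lceil r_*\rceil\le2r_*$. If $c$ is small, then \eqref{eq:size} holds. Since $\Lambda_2\le C_\Delta\max(\lambda_r,N^{-2})$, we have $\xi\in\cI$ and hence $\xi\in\cJ$. The range $V$ of $L_r$ is contained in $V_\lambda(\xi)$, and $r\le\ell$. By \eqref{eq:size} we may assume $R\ge N^{10\ell}$.

\emph{Step 2: a random quantization.} Let $n_1,\dots,n_N$ be independent binomial variables with $K$ trials and success probabilities $p_i=(1+f_i)/2$. Put $w=n-Kp$ and $q=\delta n-\one$. Then $q\in\cA_B^N$ and $q-f=\delta w$. The characteristic function of $w$ is
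\[
\Phi(g)=\E\,\ee^{2\pi\ii\langle g,w\rangle}=\prod_i\varphi_i(g_i)^K,\qquad
\varphi_i(x)=(1-p_i+p_i\ee^{2\pi\ii x})\,\ee^{-2\pi\ii p_ix}.
\]
With $\beta_i=1-f_i^2\in[\eta,1]$ we have $|\varphi_i(x)|^2=1-\beta_i\sin^2\pi x$. Since $|\sin\pi x|\ge2\operatorname{dist}(x,\Z)$,
\begin{equation}\label{eq:decay}
|\Phi(g)|\le\exp\bigl(-2\eta K\psi(g)^2\bigr).
\end{equation}
The Fourier transform of a Gaussian gives
\begin{equation}\label{eq:Z}
R^{r/2}\,\E\exp\bigl(-\pi R\|L_rw\|_2^2\bigr)=\int_V\Phi(g)\,\ee^{-\pi\|g\|_2^2/R}\,dg .
\end{equation}
We bound this integral from below.

\emph{Step 3: the central region.} Let $\Omega=\{g\in V:\|g\|_\infty\le1/6\}$. For $|x|\le1/6$ write $\varphi_i=\exp(-u_i+\ii\omega_i)$, with $u_i$ even and $\omega_i$ odd. Differentiation gives
\[
u_i''(x)\ge\pi^2\beta_i\cos2\pi x\ge4\eta,\qquad
|\omega_i'(x)|=\frac{\pi\beta_i|f_i|\sin^2\pi x}{1-\beta_i\sin^2\pi x}\le42x^2 .
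\]
Let $\E_*$ be the expectation for the probability density on $\Omega$ proportional to $|\Phi(g)|\ee^{-\pi\|g\|_2^2/R}$. This density is even, and Theorem \ref{thm:BL} applies with $\tau=1/(4\eta K)$. Put $\rho_i=\|L_r\be_i\|_2^2$, so that $\rho_i\le1/s$ and $\sum_i\rho_i=r$. Taking $F=g_i$ and then $F=g_i^2$, we get $\E_*g_i^2\le\tau\rho_i$ and $\E_*g_i^4\le5\tau^2\rho_i^2$. The phase $\omega(g)=K\sum_i\omega_i(g_i)$ of $\Phi$ is odd and so has mean zero. A third application gives
\[
\E_*\omega^2\le42^2K^2\tau\sum_i\E_*g_i^4\le\frac{138\,r}{\eta^3Ks}\le1,
\]
where the last step uses \eqref{eq:size}. Hence $\E_*\cos\omega\ge1/2$.

A centered cube of side $N^{-2}$ in $V$ lies in $\Omega$. On it $|\Phi(g)|\ee^{-\pi\|g\|_2^2/R}\ge1/2$, because $|\varphi_i(x)|\ge\cos\pi x\ge\ee^{-\pi^2x^2}$ for $|x|\le1/6$ and $K\le N$. Therefore
\[
\operatorname{Re}\int_\Omega\Phi(g)\,\ee^{-\pi\|g\|_2^2/R}\,dg\ge\tfrac14N^{-2r}\ge N^{-3\ell}.
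\]

\emph{Step 4: the remaining frequencies.} Let $g\in V\setminus\Omega$ with $\|g\|_2\le R/4$. Then $\|g\|_2\ge\sqrt s/6$, so $K\psi(g)^2>T$ by Step 1. By \eqref{eq:decay}, $|\Phi(g)|\le\ee^{-\eta T}\exp(-\eta K\psi(g)^2)$.

Take a maximal $1/N$-separated subset of the ball of radius $R/4$ in $V$. The balls of radius $1/N$ around its points $h$ cover that ball. Each has volume at most $1$, and on each $\psi(g)^2\ge\psi(h)^2/2-N^{-2}$. By \eqref{eq:few}, the vectors $g$ under consideration contribute at most $2\ee^{-\eta T}N^{C_1\ell}=2N^{-5\ell}$ in absolute value.

The region $\|g\|_2>R/4$ contributes at most $(2R)^{r/2}\ee^{-\pi R/32}\le1/R\le N^{-5\ell}$, since $r\le N\le R^{1/10}$.

\emph{Step 5: conclusion.} Both sides of \eqref{eq:Z} are at least $N^{-3\ell}-3N^{-5\ell}\ge1/R$. Some outcome $w$ therefore satisfies $\pi R\|L_rw\|_2^2\le(r/2+1)\log R$. For this outcome
\[
\QE(f,q)\le2\|L_rw\|_2\le R^{-1/4}\le2^{-c_1BN/(8r_*)}.\qedhere
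\]
\end{proof}

\subsection{Comparison with earlier noise-shaping bounds}

The table lists relative errors for bandlimited data, up to constants, with $\mu=\mu(X_r)$. The first row is quoted in the form given in \cite[Section 3.2]{MV}. The last row uses Remark \ref{rem:scale}.

\begin{center}
\begin{tabular}{lllll}
\toprule
Result & Relative error & Bits per vertex & Graphs & Efficient\\
\midrule
\cite{K23,K26} & $\mu^2r\log r/\sqrt{N\log N}$ & about $\log\log N$ & general & yes\\
\cite{MV} & $2^{-B}\mu r/\sqrt N$ & any $B$ & all & yes\\
Theorem \ref{thm:all} & $2^{-B}\mu^2r^{3/2}/N$ & any $B$ & all & yes\\
Theorem \ref{thm:main} & $2^{-cBN/r_*}$ & $B\le\log_2N$ & Definition \ref{def:model}, small $r_*$ & open\\
\bottomrule
\end{tabular}
\end{center}

Part of the gain in Theorem \ref{thm:all} is available for SSNS itself. The proof in \cite{MV} bounds the norm of an $r\times r$ submatrix of $X_r$ by $1$. Using its Frobenius norm gives $2^{-B}\mu^2r^2/N$, and greedy rounding saves a further factor $\sqrt r$.

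Theorem \ref{thm:main} changes the type of decay. For example, take one bit, a fixed $\sigma$ and $r\simeq N^{1/3}$ on a graph as in Corollary \ref{cor:mesh}. Then \eqref{eq:MV} is of order $N^{-1/6}$ and \eqref{eq:all} is of order $N^{-1/2}$. The optimal worst-case error is $\exp(-\Theta(N^{2/3}))$ with high probability.

\section{Discussion}\label{sec:disc}

Over all graphs, the accuracy of the alphabet $\cA_B$ is limited by integer vectors in the pass band, and a simple algorithm meets this limit. On mesh-like graphs of bounded degree and for low bandwidths, a small random change of the weights removes the limit. Storing one symbol per vertex and applying the low-pass filter is then as accurate as any code with $BN$ bits, up to a constant factor in the exponent.

\medskip
\noindent\textbf{Limitations.} Theorem \ref{thm:main} proves existence. The search in Remark \ref{rem:dp} takes polynomial time only for fixed $r$ and polynomial accuracy. The proof loses factors $N^{O(r_*)}$, which is the main reason for the restriction on $r_*$, and we do not know whether this restriction is needed. The theorem is empty unless $\lambda_r$ is small, since otherwise $r_+=N$. It also needs a margin between the signal and full scale, as high-order one-bit schemes on the line do. The constants are far from practical, and we report no numerical experiments.

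\appendix
\section{Supplementary proofs}\label{app}

\subsection{Two tools from linear algebra}

The first tool is a perturbation bound in the spirit of Davis and Kahan \cite{DK}. After rescaling the vertices, a relative change $t$ of the weights moves low frequencies out of a wider band by much less than $t$.

\begin{lemma}\label{lem:stable}
Let $\|\xi-\xi'\|_\infty\le t\le1$ and $0<\alpha\le\kappa^2\Lambda$. For every $g\in V_\alpha(\xi)$,
\[
\bigl\|(I-P_\Lambda(\xi'))\,D(\xi')^{1/2}D(\xi)^{-1/2}g\bigr\|_2\le3\kappa t\,\|g\|_2 .
\]
\end{lemma}

\begin{proof}
Primes refer to $\xi'$. Let $\nabla$ be an oriented edge--vertex incidence matrix and $G=\diag(W_e)^{1/2}\nabla D^{-1/2}$, so that $\cL=G^TG$. Let the columns of $X$ be an orthonormal eigenbasis of $V_\alpha(\xi)$, with $\cL X=X\Sigma$. Put $Y=D'^{1/2}D^{-1/2}X$ and $F=\diag\bigl((W_e'-W_e)/\sqrt{W_eW_e'}\bigr)$. Then
\[
\cL'Y=G'^TFGX+Y\Sigma+(DD'^{-1}-I)Y\Sigma .
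\]
Here $\|F\|\le2t$, $\|GX\|\le\sqrt\alpha$, $\|\Sigma\|\le\alpha$ and $\|(DD'^{-1}-I)Y\|\le(\ee^t-1)\ee^{t/2}\le3t$.

Let $Q=I-P_\Lambda(\xi')$. Let $Z$ be the inverse of $\cL'$ on the range of $Q$, extended by zero. Then $Z\cL'=Q$, $Z=ZQ$, $\|Z\|\le1/\Lambda$ and $\|ZG'^T\|^2=\|Z\cL'Z\|\le1/\Lambda$. Multiplying the identity by $Z$ gives $\|QY\|\le2\kappa t+\kappa^2\|QY\|+3\kappa^2t$. Hence $\|QY\|\le3\kappa t$.
\end{proof}

The second tool is the usual selection of columns by maximal volume.

\begin{lemma}\label{lem:columns}
If $M$ has $n$ columns and $\sv_p(M)>0$, then some $p$ of its columns form a matrix whose smallest singular value is at least $\sv_p(M)/n$.
\end{lemma}

\begin{proof}
After projecting onto the first $p$ left singular vectors, we may assume that $M$ has $p$ rows. Choose a $p\times p$ submatrix $M_0$ with largest $|\det M_0|$. By Cramer's rule, $M=M_0C$ with $|C_{ij}|\le1$. Thus $\sv_p(M)\le\sv_p(M_0)\|C\|\le n\,\sv_p(M_0)$.
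\end{proof}

\subsection{Proof of Lemma \ref{lem:few}}

We express the sum in \eqref{eq:few} through the chance that a random integer vector is almost annihilated by a low-pass filter. We then estimate this chance using the randomness of the weights.

\emph{Step 1: localization.} Partition $[0,\sigma]^\cE$ into congruent cubes of side $t_0\in[N^{-C}/2,N^{-C}]$, where $C$ is a large absolute constant. It suffices to prove the probability bound conditionally on a cube that meets $\cI$. Fix such a cube and a point $\xi_0\in\cI$ in it.

The interval $[2\Lambda_1,3\Lambda_1]$ has length at least $\kappa^{-2}N^{-2}$. It therefore contains a point $\alpha$ at distance at least $N^{-3}$ from the spectrum of $\cL(\xi_0)$. The entries of $\cL(\xi)$ have first and second partial derivatives bounded by an absolute constant. So on the cube $\alpha$ stays at distance at least $N^{-3}/2$ from the spectrum. Put
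\[
P(\xi)=P_\alpha(\xi)=\frac1{2\pi\ii}\oint(zI-\cL(\xi))^{-1}\,dz,
\]
where the contour is the circle with diameter $[-1,\alpha]$. On the cube, $P(\xi)$ has constant rank $m\le\ell$, and its range contains $V_{\Lambda_1}(\xi)$. Its first and second partial derivatives have norm at most $N^{O(1)}$, with an exponent independent of $C$.

Let the columns of $X\in\R^{N\times m}$ be an orthonormal basis of the range of $P(\xi_0)$, and put $P_e=\partial_{\xi_e}P(\xi_0)$. For $v\in\Z^N$ with $\|v\|_\infty\le N$, consider the map $y_v(\xi)=X^TP(\xi)v$. Its Jacobian $J_v$ at $\xi_0$ has the columns $X^TP_ev$ and norm at most $N^{O(1)}$. We choose $C$ so large that the Jacobian of $y_v$ differs from $J_v$ by at most $N^{-6}/2$ in norm throughout the cube.

\emph{Step 2: the derivatives span many directions.} Let $g_1,\dots,g_k$ be orthonormal vectors in the range of $P(\xi_0)$, with $k\ge1$. Let $M$ be the matrix with the columns $P_eg_j$, for $e\in\cE$ and $j\le k$. We claim that
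\begin{equation}\label{eq:rank}
\sv_{p+1}(M)\ge1/N,\qquad p=\lfloor ks/(8\Delta)\rfloor .
\end{equation}

Put $Q=I-P_{\Lambda_2}(\xi_0)$ and $H_e=\frac12D^{-1}\partial_{\xi_e}D$, evaluated at $\xi_0$. The matrix $H_e$ is diagonal, with entry $W_e/(2d_i)$ at each endpoint $i$ of $e$ and zeros elsewhere. For $\zeta\in\{\pm1\}^\cE$ and small $t>0$, apply Lemma \ref{lem:stable} to $P(\xi_0+t\zeta)g_j$, with $\xi'=\xi_0$ and $\Lambda=\Lambda_2$. Divide by $t$ and let $t\to0$. Since $Qg_j=0$, this gives
\[
\Bigl\|\sum_e\zeta_e\,Q(P_e-H_e)g_j\Bigr\|_2\le3\kappa .
\]
Square, average over $\zeta$ and sum over $j$. If $H$ is the matrix with the columns $H_eg_j$, the result is $\|Q(M-H)\|_F\le3\kappa\sqrt k$.

For every vertex $i$ we have $1/\Delta\le\sum_{e\ni i}(W_e/d_i)^2\le1$ and $\sum_jg_j(i)^2\le1/s$. Hence $\|H\|_F^2\ge k/(4\Delta)$, and for every $z\in\R^N$
\[
\|H^Tz\|_2^2\le2\sum_iz_i^2\sum_{e\ni i}\Bigl(\frac{W_e}{2d_i}\Bigr)^2\sum_jg_j(i)^2\le\frac{\|z\|_2^2}{2s}.
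\]
By \eqref{eq:size}, $\ell+p\le ks/(4\Delta)$. By the Eckart--Young theorem, the squared Frobenius distance from $H$ to any matrix of rank at most $\ell+p$ is at least $k/(4\Delta)-(\ell+p)/(2s)\ge k/(8\Delta)$. Apply this to $(I-Q)H+QM_p$, where $M_p$ is a best rank-$p$ approximation of $M$. We obtain
\[
\sqrt{k/(8\Delta)}\le\|Q(H-M_p)\|_F\le3\kappa\sqrt k+\sqrt N\,\sv_{p+1}(M).
\]
This proves \eqref{eq:rank}, as $N$ is large.

\emph{Step 3: a random integer vector.} We compare with a lazy random vector, a device used in \cite{KKS}. Put $b=\eta/80$. Let $v$ be independent of $\xi$ and have independent entries. Each entry is a sum of $K$ independent variables that equal $1$ and $-1$ with probability $b/4$ each and vanish otherwise. Then $\|v\|_\infty\le N$, and
\begin{equation}\label{eq:lazy}
\chi(g):=\E\,\ee^{2\pi\ii\langle g,v\rangle}=\prod_i(1-b\sin^2\pi g_i)^K\ge\exp\bigl(-\tfrac14\eta K\psi(g)^2\bigr).
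\end{equation}
By Fourier inversion, each value of $v_i$ has probability at most
\[
\int_0^1(1-b\sin^2\pi x)^K\,dx\le\min\{1-b/2,\,(bK)^{-1/2}\}\le2^{-c_0B},
\]
for some $c_0=c_0(\eta)\in(0,1]$. We set $c_1=c_0/(16\Delta)$.

For $M$ as in Step 2, Lemma \ref{lem:columns} and \eqref{eq:rank} give $p+1$ columns of $M^T$ with smallest singular value at least $N^{-2}$. Condition on the entries of $v$ outside these columns. At most one integer choice of the remaining entries satisfies $\|M^Tv\|_2<N^{-2}/2$. This is a quantitative form of an argument of Odlyzko \cite{Odl}, and it yields
\begin{equation}\label{eq:odl}
\Prob\bigl(\|M^Tv\|_2<N^{-2}/2\bigr)\le2^{-c_0Bks/(8\Delta)}=R^{-2k}.
\end{equation}

Let $k(v)$ be the number of eigenvalues of $J_vJ_v^T\in\R^{m\times m}$ below $N^{-8}$. If $k(v)\ge k\ge1$, there is $\Theta\in\R^{m\times k}$ with orthonormal columns and $\|J_v^T\Theta\|_F\le N^{-3}$. Since $\|J_v\|\le N^{O(1)}$, we can take $\Theta$ from a fixed net of $N^{O(mk)}$ such matrices, at the price of the bound $2N^{-3}$. If $g_1,\dots,g_k$ are the columns of $X\Theta$, then $\|J_v^T\Theta\|_F=\|M^Tv\|_2$, because each $P_e$ is symmetric. By \eqref{eq:odl} and \eqref{eq:size},
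\begin{equation}\label{eq:corank}
\Prob(k(v)\ge k)\le N^{O(\ell k)}R^{-2k}\le R^{-k}.
\end{equation}

\emph{Step 4: averaging over the weights.} Fix $v$ with $k(v)=k<m$. By Lemma \ref{lem:columns} and $|\cE|\le N^2$, there are $m-k$ edges whose columns in $J_v$ have smallest singular value at least $N^{-6}$. Fix all other coordinates of $\xi$. On the resulting slice of the closed cube, Step 1 gives
\[
\|y_v(\xi)-y_v(\xi')\|_2\ge\tfrac12N^{-6}\|\xi-\xi'\|_2 .
\]
If $\xi'$ minimizes $\|y_v\|_2$ on the slice, then $\|P(\xi)v\|_2\ge\|y_v(\xi)\|_2\ge\frac14N^{-6}\|\xi-\xi'\|_2$. A Gaussian integral now gives
\begin{equation}\label{eq:ball}
\E_\xi\exp\bigl(-\pi R^2\|P(\xi)v\|_2^2\bigr)\le\Bigl(\frac{4N^6}{t_0R}\Bigr)^{m-k},
\end{equation}
where $\E_\xi$ is the average over the cube. For $k=m$ this bound is trivial.

Consider the nonnegative quantity
\[
\Gamma(\xi)=\int_{V_\alpha(\xi)}\chi(g)\,\ee^{-\pi\|g\|_2^2/R^2}\,dg=R^m\,\E_v\exp\bigl(-\pi R^2\|P(\xi)v\|_2^2\bigr).
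\]
By \eqref{eq:corank} and \eqref{eq:ball},
\[
\E_\xi\Gamma\le\sum_{k=0}^m\Prob(k(v)=k)\,R^k\,(4N^6/t_0)^{m-k}\le N^{O(\ell)}.
\]
By Markov's inequality, $\Gamma(\xi)\le N^{O(\ell)}$ outside a set of conditional probability at most $N^{-4}$.

Finally, let $\cN$ be as in the lemma. The open balls of radius $1/(2N)$ in $V_\alpha(\xi)$ around its points $h$ are disjoint, and each has volume at least $N^{-2m}$. On such a ball, $\psi(g)^2\le2\psi(h)^2+N^{-2}$ and $\|g\|_2\le2R$. By \eqref{eq:lazy}, the integrand of $\Gamma$ is there at least an absolute constant times $\exp(-\frac12\eta K\psi(h)^2)$. So the bound on $\Gamma(\xi)$ implies \eqref{eq:few} with an absolute constant $C_1$. \qed

\subsection{Proof of Lemma \ref{lem:none}}

For each size of $g$ we reveal the weights up to a matching precision. Lemma \ref{lem:few} then leaves few candidates for $g$, and the remaining randomness eliminates all of them.

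\emph{Step 1: the candidates.} Consider the vectors with $\varrho\le\|g\|_2\le2\varrho$, where $\varrho=2^j\sqrt s/6\le R/4$ and $j\ge0$. At most $N^2$ values of $\varrho$ occur. Fix one, and partition $[0,\sigma]^\cE$ into congruent cubes of side $t$ with
\begin{equation}\label{eq:t}
\tfrac12\sqrt{T/K}\le\kappa t\varrho\le\sqrt{T/K}.
\end{equation}
This is possible because $6\kappa^{-1}\sqrt{T/s}\le\sigma$ by \eqref{eq:size}. Fix a cube that meets $\cJ$ and a point $\xi_0\in\cJ$ in it. Let $\cN$ be a maximal $1/N$-separated subset of the ball of radius $R$ in $V_{\Lambda_1}(\xi_0)$. For $\xi$ in the cube put $S=D(\xi)^{1/2}D(\xi_0)^{-1/2}$. Its diagonal entries lie in $[\ee^{-t/2},\ee^{t/2}]$, so $\|S-I\|\le t$.

Suppose that $g\in V_\lambda(\xi)$ satisfies $\varrho\le\|g\|_2\le2\varrho$ and $K\psi(g)^2\le T$. The projection of $S^{-1}g$ onto $V_{\Lambda_1}(\xi_0)$ has norm at most $4\varrho\le R$. By \eqref{eq:t}, both $\psi(g)$ and $1/N$ are at most $2\kappa t\varrho$. Lemma \ref{lem:stable} thus provides $h\in\cN$ with $\|S^{-1}g-h\|_2\le8\kappa t\varrho$. It follows that
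\begin{equation}\label{eq:cand}
\varrho/2\le\|h\|_2\le4\varrho,\qquad\psi(h)\le5t\varrho,\qquad\psi(Sh)\le18\kappa t\varrho\le36\kappa t\|h\|_2 .
\end{equation}
Call $h\in\cN$ a candidate if it satisfies the first two conditions, which do not involve $\xi$. A candidate has $K\psi(h)^2\le25T/\kappa^2$. Since $\xi_0\in\cJ$, there are at most $N^{C_1\ell}\exp(13T/\kappa^2)$ candidates.

\emph{Step 2: eliminating one candidate.} Fix a candidate $h$, and let $\xi$ be uniform on the cube. Since $\xi_0\in\cI$, we have $\|h\|_\infty\le\|h\|_2/\sqrt s$. In particular $t\|h\|_\infty\le4\kappa^{-1}\sqrt{T/s}\le1/2$. A proper coloring with $\Delta+1$ colors gives a set $U$ of pairwise non-adjacent vertices in the support of $h$ with $\sum_{i\in U}h_i^2\ge\|h\|_2^2/(2\Delta)$. The entries $S_{ii}$, $i\in U$, depend on disjoint sets of edges and are therefore independent.

Let $e$ be the heaviest edge at $i\in U$ for the weights at $\xi_0$. On the cube,
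\[
\partial_{\xi_e}S_{ii}=S_{ii}\,\frac{W_e}{2d_i}\ge\frac{\ee^{-5/2}}{2\Delta}\ge\frac1{25\Delta}.
\]
Hence $S_{ii}$ has a density bounded by $25\Delta/t$. Call $i$ \emph{close} if $\operatorname{dist}(S_{ii}h_i,\Z)\le t|h_i|/(300\Delta)$. The integer in question is within distance $1$ of $h_i$, so this event confines $S_{ii}$ to at most three intervals of length $t/(150\Delta)$. It has probability at most $1/2$.

By Hoeffding's inequality, the vertices of $U$ that are not close carry at least a quarter of $\sum_{i\in U}h_i^2$, except with probability
\[
\exp\Bigl(-\frac{\sum_{i\in U}h_i^2}{8\|h\|_\infty^2}\Bigr)\le\exp\Bigl(-\frac s{16\Delta}\Bigr).
\]
Outside this event, $\psi(Sh)\ge t\|h\|_2/(850\Delta^{3/2})>36\kappa t\|h\|_2$. So the last condition in \eqref{eq:cand} fails.

We sum over the candidates, average over the cubes and sum over $\varrho$. The probability in the lemma is at most
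\[
N^{2+C_1\ell}\exp\Bigl(\frac{13T}{\kappa^2}-\frac s{16\Delta}\Bigr).
\]
By \eqref{eq:size}, this is at most $N^{-4}$ when $C_0$ is large. \qed

\subsection{Proof of Corollary \ref{cor:mesh}}

For the lower bound, note that the signals $X_r\theta$ with $\|\theta\|_2\le1-\eta$ are admissible. If all of them can be quantized with error $\varepsilon$, then $2^{BN}$ balls of radius $\varepsilon$ cover a ball of radius $1-\eta$ in $\R^r$. Comparing volumes gives $\varepsilon\ge(1-\eta)2^{-BN/r}$.

For the upper bound it suffices to show that $r_*\lesssim r$ for every outcome of the perturbation. Constants may now depend on $\Delta$, $A$ and $\nu$. We use the method of Nash \cite{Nash}. The graph is connected, and all weights and degrees are of order one. Write $\mathcal D(u)=\langle u,(D-W)u\rangle$.

Let $u\ge0$ be nonzero and supported on $n\le N/2$ vertices. Apply the isoperimetric assumption to the level sets of $u^2$ and then use the Cauchy--Schwarz inequality. This gives
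\[
n^{-1/\nu}\|u\|_2^2\lesssim\sum_{\{i,j\}\in\cE}|u_i^2-u_j^2|\lesssim\|u\|_2\,\mathcal D(u)^{1/2}.
\]
We use this estimate for $(u-\theta)_+$, where $\theta=\|u\|_2^2/(4\|u\|_1)$. That vector has at most $\|u\|_1/\theta$ nonzero entries, and its squared norm is at least $\|u\|_2^2-2\theta\|u\|_1=\|u\|_2^2/2$. Therefore
\[
\|u\|_2^{2+4/\nu}\lesssim\|u\|_1^{4/\nu}\,\mathcal D(u).
\]
For an arbitrary $u$ with median $\bar u$, apply this to the positive and negative parts of $u-\bar u\one$. Since $\|u-\bar u\one\|_1\le\|u\|_1$, the same inequality holds with $u-\bar u\one$ on the left.

Now take $u(t)=D^{-1/2}\ee^{-t\cL}\be_i$. This vector is nonnegative and $\sum_jd_ju_j(t)=\sqrt{d_i}$, so $\|u(t)\|_1\lesssim1$. The function
\[
y(t)=\sum_{j\ge2}\ee^{-2t\lambda_j}x_j(i)^2=\min_{a\in\R}\|D^{1/2}(u(t)-a\one)\|_2^2
\]
satisfies $y^{1+2/\nu}\lesssim\mathcal D(u(t))=-y'/2$. Hence $y(t)\lesssim t^{-\nu/2}$, and for every $\Lambda>0$
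\[
\|P_\Lambda(\xi)\be_i\|_2^2\le x_1(i)^2+\ee^2y(1/\Lambda)\lesssim1/N+\Lambda^{\nu/2}.
\]
The min-max principle gives $\lambda_r\le\ee\lambda_r^\circ$. So $\Lambda=C_\Delta\max(\lambda_r,N^{-2})$ satisfies $\Lambda\lesssim(r/N)^{2/\nu}$, and $r_*=N\max_i\|P_\Lambda(\xi)\be_i\|_2^2\lesssim r$. Theorem \ref{thm:main} completes the proof. \qed

\end{document}
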